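# Selecting Partial Correlations under Overall Sparsity Alone: The Minimax Sample Size up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to find all non-zero partial correlations among $p$ Gaussian variables. We assume only that there are at most $q$ of them and that each is at least $\kappa$ in absolute value. For $q\ge16$, $\kappa\le1/4$ and $p\ge\min(q,\sqrt q/\kappa)$, the answer is
$$\kappa^{-2}+q^{1/2}+q^{1/4}\kappa^{-3/2},$$
up to a factor of order $\log^2p$. No condition on eigenvalues, incoherence or degrees is imposed, and this sample size can be polynomially smaller than the degree of a hub. The main tool concerns a given graph with $q$ edges that contains the true network. Once $n$ exceeds a multiple of $\sqrt q\log(2q)$, classical conditional inference estimates a partial correlation between vertices of degree at most $d$ with error $n^{-1/2}+\sqrt d/n$, up to a logarithm. This rate is optimal for two adjacent hubs. The procedures use exhaustive search and high-dimensional integration, and are not claimed to run in polynomial time.

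**key words:** concentration network, hub, overall sparsity, conditional inference, minimax sample size

## 1. INTRODUCTION

Covariance selection (Dempster 1972) asks which entries of the concentration matrix of a Gaussian vector are non-zero. These entries are the edges of the *concentration network*. Most guarantees for this problem are stated in terms of the largest degree $d$ of the network (Meinshausen and Bühlmann 2006; Ravikumar et al. 2011; Ren et al. 2015). They require more observations than any vertex has neighbors, and so say little about networks with large *hubs*.

Peng, Wang, Zhou and Zhu (2009) argued that sparsity should instead be imposed on the network as a whole, through its total number of edges $q$. Their method `space` fits all regressions jointly. Because partial correlations are symmetric, a hub can then borrow information from its neighbors, and their simulations support this. Their theory, however, shows no benefit for hubs. With $\kappa$ the smallest non-zero absolute partial correlation, it needs $n\gg q^2\kappa^{-2}\log n$. It also assumes bounded eigenvalues, an incoherence condition, and an accurate external estimate of the diagonal of the concentration matrix.

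In this paper we determine how much overall sparsity is worth on its own. We allow every Gaussian distribution with at most $q$ edges, all of strength at least $\kappa$. For $q\ge16$, $\kappa\le1/4$ and $p\ge\min(q,\sqrt q/\kappa)$, the smallest sample size that permits exact selection is as follows, up to logarithmic factors.

| Edge strength | Sample size | Hardest network |
|---|---|---|
| $\kappa\ge q^{-1/6}$ | $q^{1/2}$ | one clique |
| $q^{-1/2}\le\kappa\le q^{-1/6}$ | $q^{1/4}\kappa^{-3/2}$ | two hubs joined to many cliques |
| $\kappa\le q^{-1/2}$ | $\kappa^{-2}$ | one edge |

In the first two ranges a hub can have order $\sqrt q/\kappa$ neighbors. At $\kappa=q^{-1/6}$, for instance, networks with hubs of degree about $n^{4/3}$ are recovered exactly. The regression of such a hub on its neighbors could not be fitted by least squares even if the neighbors were known.

The main difficulty is to decide whether two hubs are adjacent. For this we prove a result of separate interest. Suppose that a graph with $q$ edges is known to contain the network, and that $n$ exceeds a multiple of $\sqrt q\log(2q)$. Then the exact conditional confidence interval for an entry of the concentration matrix has standardized length $n^{-1/2}+\sqrt d/n$, up to a logarithm, where $d$ is the smaller of the two degrees. This holds for every graph, decomposable or not, and for every condition number.

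Several lines of work are related. Misra, Vuffray and Lokhov (2020) removed eigenvalue conditions from model selection, using $O(d\kappa^{-2}\log p)$ observations; see also Kelner et al. (2020). This is the closest earlier guarantee for our class. At $\kappa=q^{-1/4}$, ignoring logarithms, it gives $q^{5/4}$, the theory of Peng et al. gives $q^{5/2}$, and the correct order is $q^{5/8}$. The lower bound $\kappa^{-2}\log p$ is due to Wang, Wainwright and Ramchandran (2010).

Khare, Oh and Rajaratnam (2015) and Ali et al. (2017) developed joint regression further under regularity conditions of the original kind, and Tan et al. (2014) proposed a penalty for hubs. Rothman et al. (2008) and Devroye, Mehrabian and Reddad (2020) bound global losses in terms of $q$, but those bounds are small only when $n\gg q$. Estimators can exist with far fewer observations (Uhler 2012; Roycraft and Rajaratnam 2023), although existence does not give accuracy (Remark 1).

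Section 2 describes the procedures, Section 3 states the results, and Section 4 summarizes them. The theorems are proved in the Supplemental Material, where the classical devices that we use are credited.

## 2. METHOD

### 2.1 Model

Let $X$ be a $p\times n$ matrix with independent $N_p(0,\Sigma)$ columns, where $p\geq2$ and $\Sigma$ is positive definite. Write
$$S=XX^T,\qquad \Omega=\Sigma^{-1}=(\omega_{ij}),\qquad \rho_{ij}=-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}.$$
The network $G(\Omega)$ joins $i\neq j$ when $\omega_{ij}\ne0$. For an integer $q\ge1$ and $0<\kappa<1$, let $\mathcal M(p,q,\kappa)$ be the set of all $\Omega$ with at most $q$ edges and $|\rho_{ij}|\ge\kappa$ on every edge.

**Lemma 1.** *For $\Omega\in\mathcal M(p,q,\kappa)$, every degree is at most $\sqrt{2q}/\kappa$.*

*Proof.* Rescale $\Omega$ to have unit diagonal, and let vertex $a$ have degree $d$. Put $v_j=\operatorname{sign}(\omega_{aj})$ for its neighbors and $v_j=0$ otherwise. By Cauchy–Schwarz, $(d\kappa)^2\le(e_a^T\Omega v)^2\le v^T\Omega v\le d+2(q-d)\le 2q$. ∎

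Throughout, $\delta\in(0,1/2]$ is an error probability, $L=\log(p/\delta)$, and $c,C$ are positive absolute constants.

### 2.2 Estimation on a given graph

Suppose that $G(\Omega)\subseteq G$ for a known graph $G$. Let $(a,b)$ be an edge of $G$, or let $a=b$. Distinct connected components of $G$ are independent, so we keep only the component containing $a$. Let $m$ be its number of vertices plus its number of edges. If $G$ has at most $q$ edges, then $m\le2q+1$.

The sufficient statistic $T\in\mathbb R^m$ has coordinates $T_{ii}=S_{ii}/2$ for vertices and $T_{ij}=S_{ij}$ for edges. The density of $X$ is proportional to $\exp(-\sum_{i\le j}\omega_{ij}T_{ij})$. Let $v$ be the density of the image of Lebesgue measure under $X\mapsto T$. It depends only on $G$ and $n$, and it exists under the condition of Theorem 1.

Write $T=(T_{ab},T_*)$. The conditional law of $T_{ab}$ given $T_*$ depends on $\Omega$ only through $\omega_{ab}$. Define
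$$F(\theta)=\frac{\int_{-\infty}^{T_{ab}}v(t,T_*)e^{-\theta t}\,dt}{\int_{-\infty}^{\infty}v(t,T_*)e^{-\theta t}\,dt},$$
with $F(\theta)=0$ if the denominator is infinite. This function is nondecreasing. Put
$$\hat\omega_{ab}=\inf\{\theta:F(\theta)\ge1/2\},\qquad I_\gamma=\{\theta:\gamma<F(\theta)<1-\gamma\}.\tag{1}$$
This is the usual conditional construction for exponential families (Lehmann and Romano 2005, Chapters 4 and 5). Our contribution is the bound on its error.

To estimate all partial correlations at once, split the sample into $\lceil16L\rceil$ blocks of equal size, discarding any remainder. Let $\tilde\omega_{ab}$ be the median of the estimates (1) over the blocks. Set
$$\tilde\rho_{ab}=-\tilde\omega_{ab}/\sqrt{\tilde\omega_{aa}\tilde\omega_{bb}},\tag{2}$$
truncated to $[-1,1]$. If a diagonal estimate is not positive, set $\tilde\rho_{ab}=0$.

### 2.3 Selection of an unknown graph

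Let $D=\lceil4\sqrt q\rceil$. Call a vertex of a graph *heavy* if its degree exceeds $D$, and *light* otherwise. A graph with at most $q$ edges has at most $D/8$ heavy vertices. Say that two positive semidefinite matrices *match* if their quadratic forms agree within a factor $\sqrt2$ on all vectors with at most $3D$ non-zero entries.

Split the data into three batches of size $n_0=\lfloor n/3\rfloor$. If any step below cannot be carried out, return the empty graph.

**Step 1 (pilot).** Choose a positive definite $\Omega'$ with at most $q$ edges such that $\Sigma'=(\Omega')^{-1}$ matches the sample covariance of batch 1. The constraints are semialgebraic, so the choice can be made measurable. Let $H'$ be the set of heavy vertices of $G(\Omega')$. Rescale the variables so that $\omega'_{jj}=1$ for all $j$.

**Step 2 (neighborhoods).** Let $\hat\Sigma$ be the sample covariance of batch 2, and write $\|w\|_*^2=w^T\hat\Sigma w$. Fix $i\notin H'$, and let $\hat\beta^U$ be the least squares coefficients of variable $i$ on the variables in $U$.

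A *candidate* is a set of at most $D$ vertices outside $H'\cup\{i\}$. For candidates $A,B$, put $U=A\cup B\cup H'$ and
$$\Delta(A,B)=\min\{\|w-\hat\beta^U\|_*:\ \operatorname{supp}w\subseteq U,\ |w_j|\ge\kappa/4\text{ for all }j\in A\}.$$
Call $A$ *unbeaten* if $\Delta(A,B)\le\Delta(B,A)$ for all candidates $B$. Let $\hat A$ be a largest unbeaten candidate, or the empty set if there is none. With $U=\hat A\cup H'$, define
$$\hat N_i=\hat A\cup\{a\in H':\ s_a|\hat\beta_a^U|\ge\kappa/4\},\qquad s_a=\min\{\|w\|_*:\operatorname{supp}w\subseteq U,\ w_a=1\}.$$

**Step 3 (enclosing graph).** Let $G_1$ join each $i\notin H'$ to the members of $\hat N_i$. Let $\hat H$ consist of $H'$ and all vertices of degree above $D/2$ in $G_1$. Form $G^+$ by adding to $G_1$ all pairs within $\hat H$.

**Step 4 (selection).** Compute (2) on $G^+$ from batch 3. Return the edges with $|\tilde\rho_{ab}|\ge\kappa/2$.

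### 2.4 Tuning

The inputs are $q$, $\kappa$ and $\delta$. Neither the hubs nor any bound on the spectrum is supplied. The estimator (1) has no tuning parameter.

## 3. SAMPLE SIZE BOUNDS

We first treat a given graph $G$, in which vertex $a$ has degree $d_a$. Edge strengths play no role in the first two theorems.

**Theorem 1 (one entry).** *Let $G(\Omega)\subseteq G$, let $(a,b)$ and $m$ be as in Section 2.2, and put $d=\min(d_a,d_b)$. Let $0<\gamma<1/6$ and $n\ge48\sqrt m\log(m/\gamma)$. Then $v$ exists, and $I_\gamma$ contains $\omega_{ab}$ with probability exactly $1-2\gamma$. With probability at least $1-6\gamma$, every $\theta\in I_\gamma\cup\{\hat\omega_{ab}\}$ satisfies*
$$\frac{|\theta-\omega_{ab}|}{\sqrt{\omega_{aa}\omega_{bb}}}\le\frac{18\log(1/\gamma)}{\gamma}\left(\frac1n+\frac{24\,d\log(m/\gamma)}{n^2}\right)^{1/2}.$$

**Theorem 2 (partial correlations).**

*(i) Let $G$ have at most $q$ edges, let $G(\Omega)\subseteq G$, and let $n\ge CL\sqrt q\log(2q)$. With probability at least $1-\delta/2$, every edge $(a,b)$ of $G$ satisfies*
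$$|\tilde\rho_{ab}-\rho_{ab}|\le C\left(\sqrt{\frac Ln}+\frac{L\sqrt{\max(d_a,d_b)\log(2q)}}{n}\right).$$

*(ii) Let $G$ consist of adjacent vertices 1 and 2, both joined to $d\ge1$ further vertices. For every estimator $\hat\rho$ there is an $\Omega$ with $G(\Omega)\subseteq G$ and eigenvalues in $[1/4,4]$ such that, with probability at least $1/4$,*
$$|\hat\rho-\rho_{12}|\ge c\min\{1,\ n^{-1/2}+\sqrt d/n\}.$$

**Remark 1.** Maximum likelihood does not achieve the accuracy of Theorem 1. On a star with center 1 and $d$ leaves, it estimates $\omega_{11}$ by
$$\frac{n}{S_{11}}\Bigl(1+\sum_{j>1}\frac{r_j^2}{1-r_j^2}\Bigr),\qquad r_j=\frac{S_{1j}}{\sqrt{S_{11}S_{jj}}}.$$
When $\Omega=I$, the sum has mean $d/(n-3)$. The error is therefore of order $d/n$ for $d\geq n$, against roughly $\sqrt d/n$ for (1).

We now turn to an unknown graph.

**Theorem 3 (exact selection).** *Suppose that*
$$n\ge CL\left\{\kappa^{-2}+q^{1/2}\log(2q)+q^{1/4}\kappa^{-3/2}\sqrt{\log(2q)}\right\}.\tag{3}$$
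*For every $\Omega\in\mathcal M(p,q,\kappa)$, the procedure of Section 2.3 returns $G(\Omega)$ with probability at least $1-\delta$.*

**Theorem 4 (necessity).** *Let $q\ge16$, $\kappa\le1/4$ and $p\ge\min(q,\sqrt q/\kappa)$. If a procedure returns $G(\Omega)$ with probability at least $4/5$ for every $\Omega\in\mathcal M(p,q,\kappa)$, then*
$$n\ge c\left\{\kappa^{-2}\log p+q^{1/2}+q^{1/4}\kappa^{-3/2}\right\}.$$

The conditions of Theorem 4 imply $q\le p^2/16$. Hence, for $\delta=1/5$, Theorems 3 and 4 differ by at most a factor $C\log^2p$.

**Remark 2.** The bounds can be solved for the edge strength. In the range of Theorem 4, and ignoring logarithms, selection is possible exactly when
$$q\lesssim n^2\qquad\text{and}\qquad \kappa\gtrsim n^{-1/2}+q^{1/6}n^{-2/3}.$$
Up to $q\approx n$, the whole network is thus no harder to find than a single edge. The conditions of Peng et al. (2009) are $q\ll\sqrt{n/\log n}$ and $\kappa\gg q\sqrt{\log n/n}$.

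**Remark 3.** When $\kappa\le 1/4$ and $\kappa^{-2}\le2q$, the networks constructed in Part III have hubs of degree at least $\sqrt q/(24\kappa)$. So Lemma 1 is sharp in order, and Theorem 3 does cover degrees polynomially larger than $n$.

## 4. SUMMARY

A bound on the total number of edges and a lower bound on their strength suffice for selecting a Gaussian concentration network. We have found the required sample size up to logarithmic factors, in the range of Theorem 4. Edges with a light endpoint can be found by regression. Edges between hubs are settled using the joint distribution, and a hub of degree $d$ then costs about $\sqrt d/\kappa$ observations.

These are statements about the information in the data. We make no claim that `space` attains them. It remains open whether a polynomial-time method does, and which logarithmic factors are necessary.

# Supplemental Material

Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and TV is total variation distance.

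## Part I. Estimation on a given graph

We show that one coordinate of $T$ can be shifted a long way, with all others held fixed, without much change in the law of $T$. The conditional law of that coordinate is then spread out, which makes it sensitive to $\omega_{ab}$.

The shift is built from the Hessian of a weighted joint regression loss like that of Peng et al. (2009). The weight is a matrix that gives little weight to hub-like directions. It is used only in the proof, so it may depend on $\Omega$. We choose it by maximizing a ratio of determinants, in the spirit of Lewis (1978).

**Lemma S-1.** *Let $\mathcal L$ be an $m$-dimensional space of symmetric matrices, and let $\ell\ge2\sqrt m$. There is a matrix $0\prec W\preceq I$ with the following properties. If $B_1,\dots,B_m$ is an orthonormal basis of $\mathcal L$ for the inner product $\operatorname{tr}(AWB)$, then*

*(a) $K:=W^{1/2}\bigl(\sum_\alpha B_\alpha^2\bigr)W^{1/2}\preceq\ell I$;*

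*(b) $u^TW^{-1}u\le2+4\dim(\mathcal Lu)/\ell$ for every unit vector $u$, where $\mathcal Lu=\{Bu:B\in\mathcal L\}$.*

*Proof.* Fix a Frobenius-orthonormal basis $(A_\alpha)$ of $\mathcal L$, and let $\Gamma(W)=(\operatorname{tr}A_\alpha WA_\beta)_{\alpha\beta}$. We maximize
$$\Phi(W)=\ell\log\det W-\log\det\Gamma(W)\qquad\text{over }0\prec W\preceq I.$$

First we check that a maximizer exists. Let $w_1\le w_2\le\cdots$ be the eigenvalues of $W$. The matrix $\Gamma(W)$ is a compression of the operator $A\mapsto(WA+AW)/2$ on symmetric matrices. That operator has eigenvalues $(w_i+w_j)/2\ge w_j/2$ for $i\le j$. Let $h$ be the least integer with $h(h+1)/2\ge m$; then $h<2\sqrt m\le\ell$. By interlacing, and because all $w_j\le1$,
$$\det\Gamma(W)\ge2^{-m}\prod_{j\le h}w_j^{\,j}\ge2^{-m}(\det W)^h.$$
Hence $\Phi\to-\infty$ as $\det W\to0$, and the maximum is attained.

At a maximizer $W$, put $M=\sum_\alpha B_\alpha^2$. The gradient of $\Phi$ is $\Lambda=\ell W^{-1}-M$, and $\operatorname{tr}\Lambda(W'-W)\le0$ for every symmetric $W'\preceq I$. Taking $W'\preceq W$ gives $\Lambda\succeq0$. Taking $W'=I$ then gives $\Lambda(I-W)=0$. Thus $K=\ell I-\Lambda$, which proves (a).

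Let $Q$ be the orthogonal projection onto the range of $I-W$. Since $K\succeq0$, $KQ=\ell Q$ and $\operatorname{tr}K=m$, we have $\operatorname{rank}Q\le m/\ell$. Also $M\succeq0$ commutes with $Q$, and $MQ=\ell W^{-1}Q$. Therefore
$$x:=u^TW^{-1}u\le1+u^TMu/\ell.\tag{S-1}$$

Let $e$ be a unit vector, and let $B\in\mathcal L$ have $\|W^{1/2}B\|=1$. We use the symmetry of $B$ and the identity $W^{1/2}(I-Q)=I-Q$ to get
$$|e^TBu|\le|e^T(I-Q)W^{1/2}Bu|+|(W^{-1/2}u)^TW^{1/2}BQe|\le1+\sqrt x\,\|Qe\|.$$
Maximizing over $B$ gives $\sum_\alpha(e^TB_\alpha u)^2\le2+2x\|Qe\|^2$. Summing over $e$ in an orthonormal basis of $\mathcal Lu$ gives
$$u^TMu\le2\dim(\mathcal Lu)+2xm/\ell.$$
Insert this in (S-1) and use $2m/\ell^2\le1/2$ to obtain (b). ∎

Put $H_\alpha=W^{1/2}B_\alpha$. These matrices are Frobenius-orthonormal, and $\sum_\alpha H_\alpha H_\alpha^T=K$. For a matrix $Z$ with $n$ columns, define a linear map $R(Z)$ on $\mathbb R^m$ and its Gram matrix by
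$$R(Z)y=\sum_\alpha y_\alpha H_\alpha Z,\qquad J(Z)=R(Z)^TR(Z).$$
The matrix $J$ is the Hessian of the joint loss $\frac12\|W^{1/2}BZ\|^2$ in $B\in\mathcal L$.

**Lemma S-2.** *If $Z$ has independent standard normal entries, then $P\{\lambda_{\min}(J)\le n/2\}\le m\,e^{-n/(24\ell)}$.*

*Proof.* Write $J=\sum_{k=1}^nJ_k$, where $(J_k)_{\alpha\beta}=z_k^TH_\alpha^TH_\beta z_k$ and $z_k$ is column $k$ of $Z$. Then $J_k\succeq0$ and $EJ_k=I$. For a unit vector $y$, put $H_y=\sum y_\alpha H_\alpha$. The Gaussian fourth-moment formula gives
$$y^T(EJ_k^2)y\le\sum_\beta\left\{(\operatorname{tr}H_\beta^TH_y)^2+2\|H_\beta^TH_y\|^2\right\}=1+2\operatorname{tr}(H_y^TKH_y)\le3\ell.$$
Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, it follows that $Ee^{-\theta J_k}\preceq\exp(-\theta+3\ell\theta^2/2)I$ for $\theta>0$. The matrix Laplace bound (Tropp 2012, Theorem 3.6) states that
$$P\{\lambda_{\min}(J)\le t\}\le e^{\theta t}\operatorname{tr}\exp\Bigl(\sum_k\log Ee^{-\theta J_k}\Bigr).$$
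Take $t=n/2$ and $\theta=1/(6\ell)$. ∎

**Lemma S-3.** *Under the conditions of Theorem 1, $T$ has a density. Let $e_{ab}$ be the unit vector of the coordinate $T_{ab}$, and put*
$$\varepsilon^2=\omega_{aa}\omega_{bb}\left\{\frac1n+\frac{24d\log(m/\gamma)}{n^2}\right\}.$$
*Then $\operatorname{TV}(T+te_{ab},T)\le\gamma+9|t|\varepsilon$ for all real $t$.*

*Proof.* We work on the component of $a$. Write $X=\Sigma^{1/2}Z$ with $Z$ standard normal. Let $\mathcal L$ consist of the matrices $\Sigma^{1/2}A\Sigma^{1/2}$, where $A$ is symmetric and vanishes outside the diagonal and the edges of $G$. Apply Lemma S-1 with $\ell=n/\{24\log(m/\gamma)\}$, which satisfies $2\sqrt m\le\ell\le n$.

Write $B_\alpha=\Sigma^{1/2}A_\alpha\Sigma^{1/2}$, and set
$$\varphi_\alpha(Z)=\tfrac12\operatorname{tr}(Z^TB_\alpha Z)=\sum_{i\le j}(A_\alpha)_{ij}T_{ij}.$$
The vector $\varphi$ is an invertible linear function of $T$. Adding $te_{ab}$ to $T$ adds $t\xi$ to $\varphi$, where
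$$\xi_\alpha=(A_\alpha)_{ab}=u_a^TB_\alpha u_b,\qquad u_j=\Omega^{1/2}e_j.$$
Assume without loss of generality that $d=d_a$. Then $\dim(\mathcal Lu_a)=d+1$ and $\|u_j\|^2=\omega_{jj}$. By Lemma S-1(b) and $\ell\ge2$,
$$\|\xi\|^2\le\|W^{-1/2}u_a\|^2\|u_b\|^2\le4\omega_{aa}\omega_{bb}(1+d/\ell)=4n\varepsilon^2.\tag{S-2}$$

By Lemma S-2, the polynomial $\det J(Z)$ is not identically zero. The gradients $\nabla\varphi_\alpha=B_\alpha Z$ are therefore linearly independent almost everywhere. Hence $\varphi$ and $T$ have densities.

*The vector field.* Where $J$ is invertible, define
$$y=J^{-1}\xi,\qquad Y_0=Ry,\qquad Y=W^{1/2}Y_0.$$
Then $\langle\nabla\varphi_\alpha,Y\rangle=\langle H_\alpha Z,Ry\rangle=\xi_\alpha$. So motion along $Y$ changes $T_{ab}$ at unit speed and leaves $T_*$ fixed.

Let $\Pi=RJ^{-1}R^T$. Since $R(Z)$ is linear in $Z$, the derivative of $Y_0$ in a direction $N$ is
$$\nabla Y_0[N]=(I-\Pi)R(N)y-RJ^{-1}R(N)^TY_0.$$
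The two terms are orthogonal. Summing over $N$ in an orthonormal basis gives
$$\sum_N\|R(N)y\|^2=n\|y\|^2,\qquad\sum_N\|R(N)^TY_0\|^2=\operatorname{tr}(Y_0^TKY_0)\le\ell\|Y_0\|^2.$$
Recall that $W\preceq I$ and $\ell\le n$. On the set where $\lambda_{\min}(J)\ge n/4$, we obtain
$$\|Y\|^2\le\|Y_0\|^2\le4\|\xi\|^2/n,\qquad\|\nabla Y\|^2\le32\|\xi\|^2/n.\tag{S-3}$$

*Localization.* The smallest singular value $s(Z)$ of $R(Z)$ is 1-Lipschitz, because $R(N)$ has operator norm at most $\|N\|$. Let $g$ be the truncation of $5\{s(Z)/\sqrt n-1/2\}$ to $[0,1]$. Then $\|\nabla g\|^2\le25/n$. Also $g=0$ when $\lambda_{\min}(J)\le n/4$, and $g=1$ when $\lambda_{\min}(J)\ge n/2$. Lemma S-2 gives $E(1-g)\le\gamma$.

The field $V=gY$, extended by zero, is bounded and Lipschitz. Put $\zeta=\langle Z,V\rangle-\operatorname{div}V$. Gaussian integration by parts (Nualart 2006, Section 1.3) gives
$$E\langle V,\nabla\psi\rangle=E(\psi\zeta),\qquad E\zeta=0,\qquad E\zeta^2\le E\|V\|^2+E\|\nabla V\|^2$$
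for bounded smooth $\psi$ with polynomially bounded gradient. By (S-3), (S-2) and $n\ge48$,
$$E\zeta^2\le(4+64+200/n)\|\xi\|^2/n\le81\|\xi\|^2/n\le(18\varepsilon)^2.$$

Finally, let $f:\mathbb R^m\to[0,1]$ be smooth with compact support. Applying the identity to $\psi=f(\varphi+t\xi)$ gives
$$\Bigl|\frac{d}{dt}E\{g\,f(\varphi+t\xi)\}\Bigr|=|E\{f(\varphi+t\xi)\,\zeta\}|\le\tfrac12E|\zeta|\le9\varepsilon.$$
Therefore $|Ef(\varphi+t\xi)-Ef(\varphi)|\le\gamma+9|t|\varepsilon$. Take the supremum over $f$. ∎

*Proof of Theorem 1.* The map $X\mapsto T$ is proper, and the Gaussian law is equivalent to Lebesgue measure. So Lemma S-3 shows that $v$ exists. Let $\mu$ be the true conditional law of $T_{ab}$ given $T_*$. It has no atoms, so $F(\omega_{ab})=\mu(-\infty,T_{ab}]$ is uniform on $[0,1]$. This gives the coverage.

Put $\tau=\gamma/(9\varepsilon)$. The event $\mu(T_{ab},\infty)<\gamma$ has probability $\gamma$. Replacing $T$ by $T+\tau e_{ab}$ leaves $\mu$ unchanged, so Lemma S-3 gives
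$$P\{\mu(T_{ab}+\tau,\infty)<\gamma\}\le3\gamma.$$
The same bound holds for $\mu(-\infty,T_{ab}-\tau)$. With probability at least $1-6\gamma$, both masses are therefore at least $\gamma$. On this event, for $\lambda>0$,
$$F(\omega_{ab}-\lambda)=\frac{\int_{t\le T_{ab}}e^{\lambda(t-T_{ab})}\,d\mu(t)}{\int e^{\lambda(t-T_{ab})}\,d\mu(t)}\le\frac{e^{-\lambda\tau}}{\gamma}.$$
Likewise $1-F(\omega_{ab}+\lambda)\le e^{-\lambda\tau}/\gamma$. Choose $\lambda=2\log(1/\gamma)/\tau$, so that both bounds equal $\gamma$. Since $F$ is nondecreasing, $I_\gamma$ and $\hat\omega_{ab}$ lie within $\lambda$ of $\omega_{ab}$. ∎

*Proof of Theorem 2(i).* Apply Theorem 1 to each block, with $\gamma=1/24$ and $m\le2q+1$. Each block estimate obeys its bound with probability at least $3/4$. By Hoeffding's inequality, the median violates that bound with probability at most $e^{-2L}$. There are at most $p^2$ entries, so all medians obey their bounds with probability at least $1-\delta^2\ge1-\delta/2$.

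Let $\eta$ be the largest standardized error among $\tilde\omega_{aa}$, $\tilde\omega_{bb}$ and $\tilde\omega_{ab}$. If $\eta\le1/2$, then $|\tilde\rho_{ab}-\rho_{ab}|\le2\eta/(1-\eta)\le4\eta$. If $\eta>1/2$, the bound $4\eta$ holds by truncation. ∎

## Part II. Selection

We use two standard Gaussian facts.

First, the singular values of an $n\times s$ standard normal matrix with $s\le n$ lie within $\sqrt s+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). By a union bound over supports, (3) implies that the sample covariances of batches 1 and 2 both match $\Sigma$, except with probability $\delta/4$.

Second, suppose that an $a$-Lipschitz function of a standard normal vector is non-positive with probability at least $1/2$. Then it exceeds $t>0$ with probability at most $e^{-t^2/(2a^2)}$ (Ledoux 2001, Chapter 2).

Condition on batch 1, and suppose that its sample covariance matches $\Sigma$. Then Step 1 has a solution, since $\Omega$ is one. Moreover $\Sigma'$ and $\Sigma$ agree within a factor 2 on $3D$-sparse vectors.

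Recall that $1/\omega_{jj}=\min\{w^T\Sigma w:w_j=1\}$. The minimizer is supported on $j$ and its neighbors, and the same holds for $\Omega'$. Evaluating each matrix at the other's minimizer shows that, after rescaling,
$$\omega_{jj}\ge\tfrac12\ \text{ for }j\notin H',\qquad\omega_{jj}\le2\ \text{ for }j\text{ light in }G(\Omega).\tag{S-4}$$

Step 2 compares supports in pairs, as in Birgé (2006) and Misra et al. (2020). We count the competing supports by the perceptron argument of Novikoff (1962).

**Lemma S-4.** *Assume (3), and let $i\notin H'$ be light in $G(\Omega)$. The probability that $\hat\Sigma$ matches $\Sigma$ and $\hat N_i$ is not the neighborhood of $i$ is at most $\delta/(4p)$.*

*Proof.* Condition on all variables of batch 2 other than $i$. We may assume that $\hat\Sigma$ and $\Sigma$ match on vectors with $w_i=0$. For every such $3D$-sparse $w$, and every $j$,
$$w_j^2\le w^T\Sigma'w\le4\|w\|_*^2,\tag{S-5}$$
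where the first inequality uses $\omega'_{jj}=1$.

Let $\beta_j=-\omega_{ij}/\omega_{ii}$ for $j\neq i$, and let $N$ be the set of neighbors of $i$ outside $H'$. By (S-4), $|\beta_j|\ge\kappa/2$ for $j\in N$, and the residual variance $1/\omega_{ii}$ is at most 2. Let $U\supseteq N\cup H'$ be any set used in Step 2. In the inner product of $\|\cdot\|_*$, the error $\hat\beta^U-\beta$ is an isotropic centered Gaussian vector with variance at most $2/n_0$ in each direction. By (S-5),
$$P\Bigl\{\min_{j\in N}|\hat\beta_j^U|<\kappa/4\Bigr\}\le2p\,e^{-n_0\kappa^2/256}\le\tfrac12.\tag{S-6}$$

*Counting false patterns.* Let $A$ be a non-empty candidate disjoint from $N$, let $\sigma\in\{\pm1\}^A$, and put $U=N\cup A\cup H'$. Define
$$r(A,\sigma)=\min\{\|w\|_*:\ \operatorname{supp}w\subseteq U,\ \sigma_jw_j\ge\kappa/4\text{ for all }j\in A\},$$
and let $w^*$ be the minimizer. By (S-5), $r\ge\kappa/8$. We claim that, for each integer $k$, at most $(2p+1)^k$ pairs $(A,\sigma)$ have $256r^2/\kappa^2\le k$.

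Start from $z=0$. While some $j$ has $|w_j^*-z_j|\ge\kappa/8$, add $(\kappa/8)\operatorname{sign}(w^*_j-z_j)\,\Omega'e_j$ to $z$. Each step lowers $(w^*-z)^T\Sigma'(w^*-z)$ by at least $\kappa^2/64$. Its initial value is at most $4r^2$, so there are at most $k$ steps. At the end $\|w^*-z\|_\infty<\kappa/8$, and hence
$$A=\{j\notin N\cup H':|z_j|>\kappa/8\},\qquad\sigma_j=\operatorname{sign}z_j.$$
The sequence of steps thus determines $(A,\sigma)$. There are at most $(2p+1)^k$ such sequences, which proves the claim.

*Comparing $N$ with a false pattern.* Fix $(A,\sigma)$, and write $r=r(A,\sigma)$. Let $w$ be supported on $U$ with $\sigma_jw_j\ge\kappa/4$ on $A$. Since $\beta$ vanishes on $A$, the vector $w-\beta$ satisfies the same constraints. By convexity, $\langle w-\beta,w^*\rangle_*\ge r^2$. So, except with probability $e^{-n_0r^2/16}$, all such $w$ satisfy
$$\|w-\hat\beta^U\|_*\ge r-\langle\hat\beta^U-\beta,w^*/r\rangle_*>r/2.$$
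On the other hand, $\Delta(N,A)$ is a 1-Lipschitz function of $\hat\beta^U$. By (S-6) it vanishes with probability at least $1/2$. So $\Delta(N,A)\le r/2$, except with probability $e^{-n_0r^2/16}$.

Group the pairs $(A,\sigma)$ by $k=\lceil256r^2/\kappa^2\rceil\ge4$, and note that $r^2\ge k\kappa^2/512$. The probability that any of these bounds fails is at most
$$2\sum_{k\ge4}\bigl\{(2p+1)e^{-n_0\kappa^2/8192}\bigr\}^k.\tag{S-7}$$
If none fails, then every candidate $B$ with $A=B\setminus N\ne\emptyset$ satisfies
$$\Delta(N,B)=\Delta(N,A)\le\tfrac12\min_\sigma r(A,\sigma)<\Delta(B,N).$$
Outside the event in (S-6) for $U=N\cup H'$, we also have $\Delta(N,B)=0$ for all $B\subseteq N$. Thus $N$ is unbeaten, and every unbeaten candidate is a subset of $N$. This gives $\hat A=N$.

*Neighbors in $H'$.* Take the fixed set $U=N\cup H'$ and $a\in H'$. We have $s_a^2\ge1/(2\omega_{aa})$, so $s_a|\beta_a|$ is either zero or at least $\kappa/2$. The error $s_a(\hat\beta_a^U-\beta_a)$ is centered normal with variance at most $2/n_0$. All members of $H'$ are therefore classified correctly, except with probability $2p\,e^{-n_0\kappa^2/64}$.

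Under (3), this probability, (S-6) and (S-7) sum to at most $\delta/(4p)$. ∎

*Proof of Theorem 3.* Let $H$ be the set of heavy vertices of $G(\Omega)$. By Lemma S-4 and the matching event, with probability at least $1-\delta/2$ the set $\hat N_i$ is correct for every $i\notin H\cup H'$. Work on this event. Recall that $|H|,|H'|\le D/8$, and that $|\hat N_i|\le9D/8$ always.

The graph $G_1$ contains every true edge with an endpoint outside $H\cup H'$. A vertex of $H$ has more than $3D/4$ neighbors outside that set, so $H\cup H'\subseteq\hat H$. It follows that $G(\Omega)\subseteq G^+$.

False edges of $G_1$ come only from the sets $\hat N_i$ with $i\in H$. So $G_1$ has at most $q+9D^2/64\le D^2/4$ edges, and consequently $|\hat H|\le9D/8$. Thus $G^+$ has at most $D^2\le25q$ edges. Each degree in $G^+$ exceeds the true degree by at most $3D$, and by Lemma 1 it is at most $17\sqrt q/\kappa$.

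Batch 3 is independent of $G^+$, so Theorem 2(i) applies. Except with probability $\delta/2$, the error on every edge of $G^+$ is at most
$$C\Bigl\{\sqrt{L/n}+Lq^{1/4}\kappa^{-1/2}\sqrt{\log(2q)}\big/n\Bigr\}.$$
This is less than $\kappa/2$ when the constant in (3) is large enough. Step 4 then returns $G(\Omega)$. ∎

## Part III. Lower bounds

If two mixtures of sample distributions are within total variation $1/2$, every test between them errs with probability at least $1/4$ under some component. Variables not mentioned below are independent standard normal. The following calculation is of the type used by Ingster and Suslina (2003).

**Lemma S-5.** *Let $y\in\mathbb R^n$ have independent centered normal entries with variance at most 4. Given $y$, let $w_1,\dots,w_d$ be independent, with $w_l\sim N(s_l\sqrt{\epsilon/d}\;y,\ I_n)$ for independent uniform signs $s_l$. If $0\le\epsilon\le\sqrt d/(32n)$, then the law of $(y,w_1,\dots,w_d)$ is within total variation $1/2$ of its law at $\epsilon=0$.*

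*Proof.* Given $y$, the chi-square divergence between the two laws is
$$\cosh(\epsilon\|y\|^2/d)^d-1\le\exp\{\epsilon^2\|y\|^4/(2d)\}-1.$$
If $\|y\|^2\le16n$, this is at most $e^{1/8}-1<1/4$, so the conditional total variation is at most $1/4$. By Markov's inequality, $P(\|y\|^2>16n)\le1/4$. ∎

*Proof of Theorem 2(ii).* Put $y=x_1+x_2$, and define $\Omega$ by the quadratic form
$$x_1^2+x_2^2+\sum_{l=1}^d\bigl(x_{l+2}-s_l\sqrt{\epsilon/d}\;y\bigr)^2.$$
For $\epsilon\le1$ its eigenvalues lie in $[2-\sqrt3,2+\sqrt3]$, and $\rho_{12}=-\epsilon/(1+\epsilon)$. Compare $\epsilon=0$ with $\epsilon=\min\{1,\sqrt d/(32n)\}$ by Lemma S-5. This gives the term $\min(1,\sqrt d/n)$.

For the term $n^{-1/2}$, compare $I$ with $I+t(e_1e_2^T+e_2e_1^T)$ at $t=1/(2\sqrt n)$. The Kullback–Leibler divergence between the samples is $-\frac n2\log(1-t^2)\le1/4$. By Pinsker's inequality their total variation is less than $1/2$. ∎

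*Proof of Theorem 4.* We treat the three terms separately.

**One edge.** This argument is that of Wang et al. (2010). Consider the $\binom p2$ matrices $I+\kappa(e_ie_j^T+e_je_i^T)$. Each sample law has Kullback–Leibler divergence at most $2n\kappa^2$ from the law at $\Omega=I$. Since $p\ge16$, Fano's inequality gives $n\ge c\kappa^{-2}\log p$.

**One clique.** Let $k=\lfloor\sqrt q\rfloor-2$, and take variables $x_1,x_2$ and $z\in\mathbb R^k$. Put $r_a=x_a-\beta_a^Tz$, where the entries of $\beta_1,\beta_2$ are independent and uniform on $[1,3/2]$. For $\theta\in\{0,1\}$ and $0<\eta\le1$, define $\Omega$ by the form
$$r_1^2+r_2^2+\theta r_1r_2+\eta^2\|z\|^2.$$
There are at most $q$ edges. We have $\rho_{12}=-\theta/2$, and every other partial correlation among these variables is at least $1/3$ in absolute value. So $\Omega\in\mathcal M(p,q,\kappa)$.

The data for $z$ are $Z_0/\eta$, where $Z_0$ is a $k\times n$ standard normal matrix. The data for $\eta x_a$ are $Z_0^T\beta_a+\eta R_a$, where the law of $(R_1,R_2)$ depends only on $\theta$. Suppose that $n\le k$. Given $Z_0$, the pair $(Z_0^T\beta_1,Z_0^T\beta_2)$ almost surely has a density on $\mathbb R^{2n}$. Translation is continuous in $L^1$, so the total variation between the mixtures for $\theta=0$ and $\theta=1$ tends to zero as $\eta\to0$. Successful selection therefore requires $n\ge k+1\ge\sqrt q/2$.

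**Two hubs.** If $\kappa^{-2}>2q$, the third term is smaller than the first. Otherwise put
$$r=\lfloor1/(16\kappa^2)\rfloor,\qquad k=\lfloor\sqrt{q/(2r)}\rfloor,\qquad d=r(k-1).$$
Then $r\ge1/(32\kappa^2)$ and $k\ge2$, and so
$$d\ge\tfrac r3\sqrt{q/(2r)}\ge\sqrt q/(24\kappa).$$
Take two hubs $x_1,x_2$ and $r$ groups $z_1,\dots,z_r\in\mathbb R^k$. They fit among the $p$ variables, since $rk\le\frac14\min(q,\sqrt q/\kappa)$.

Let $f_1,\dots,f_{k-1}$ be an orthonormal basis of the orthogonal complement of $\mathbf 1$ in $\mathbb R^k$, and put $y=x_1+x_2$. For $\epsilon\in\{0,2\kappa\}$, signs $s_{jl}$ and $\eta>0$, define $\Omega$ by the form
$$x_1^2+x_2^2-4r\kappa^2y^2+\sum_{j=1}^r(\mathbf 1^Tz_j-2\kappa y)^2+\sum_{j=1}^r\sum_{l=1}^{k-1}\bigl(\eta f_l^Tz_j-s_{jl}\sqrt{\epsilon/d}\;y\bigr)^2.$$
It is positive definite because $4r\kappa^2\le1/4$. Its network has at most $r\{k(k-1)/2+2k\}+1\le2rk^2\le q$ edges.

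The terms involving only the hubs add up to $x_1^2+x_2^2+\epsilon y^2$. Thus $|\rho_{12}|=\epsilon/(1+\epsilon)$, which is zero for $\epsilon=0$ and exceeds $\kappa$ for $\epsilon=2\kappa$. As $\eta\to0$, the absolute partial correlations within a group tend to 1. Those between a hub and a group member tend to $2\kappa/\sqrt{1+\epsilon}>\kappa$. Fix $\eta$ so small that all these matrices belong to $\mathcal M(p,q,\kappa)$.

The joint law of $x_1$, $x_2$ and the sums $\mathbf 1^Tz_j$ does not depend on $\epsilon$ or on the signs. Under it, $\operatorname{Var}(y)=2/(1-8r\kappa^2)\le4$. Now take the signs independent and uniform. Given the hubs and the sums, the data for the $d$ remaining coordinates $\eta f_l^Tz_j$ are distributed as in Lemma S-5. The mixtures with and without the edge $(1,2)$ are therefore within total variation $1/2$ whenever $2\kappa\le\sqrt d/(32n)$. Successful selection requires
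$$n>\frac{\sqrt d}{64\kappa}\ge\frac{q^{1/4}\kappa^{-3/2}}{320}.$$
Combining the three bounds proves the theorem. ∎
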